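# Stochastic dominance constrained models in growing dimension: the sampling rate changes between orders two and three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximation, from $n$ observations, of convex models with $m$ variables and a $k$th order stochastic dominance constraint on a compact interval. The objective is deterministic, the objective and outcomes are bounded, and the uniform dominance condition holds with a fixed, sufficiently small margin. For $2\le m\le n$, the worst-case error of the empirical optimal value has exact order $\sqrt{m/n}$ if $k=2$, and $n^{-1/2}+m/n$ for every $k\ge3$. If $m\log^3m\le n$, no estimator improves these rates by more than a logarithmic factor. For $k\ge3$, sampling changes the optimal value like a perturbation of the right-hand side by a one-parameter empirical process, up to $O(m/n+n^{-3/5})$. The resulting limit theorem holds uniformly over the models precisely when $m=o(\sqrt n)$. None of these results needs a Lipschitz constant, a growth condition or a uniqueness assumption.

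## Introduction and contents

A dominance constraint requires the choice of an order $k$, which is usually made on economic grounds. Dentcheva and Römisch (13a, 13b) suggested that higher orders may also be more stable, because a constant in their stability estimate can decrease with $k$. Their limit theorem for empirical optimal values, however, has the same form in all orders $k\ge2$. It keeps the dimension $m$ fixed, and its limit is the minimum of a Gaussian process over the solution set.

**Question:** Does a higher order reduce the number of observations that a model needs?

For the bounded models with deterministic objective defined below, the rate improves exactly once, from order two to order three. The table gives worst-case errors for $2\le m\le n$, up to constants depending on $k$ and on the margin $\gamma$ of the uniform dominance condition. The lower bounds need $\gamma\le4^{1-k}$, and the second row needs $m\log^3m\le n$.

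| | $k=2$ | $k\ge3$ |
|---|---|---|
| Empirical optimal value (exact order) | $\sqrt{m/n}$ | $n^{-1/2}+m/n$ |
| Any estimator of the value (lower bound) | $\sqrt{m/(n\log m)}$ | $n^{-1/2}+m/(n\log m)$ |
| Best decision rule | at least $\sqrt{m/n}$ | $n^{-1/2}+m/n$, up to a factor $\log n$ |

Thus the empirical optimal value needs about $m/\varepsilon^2$ observations for accuracy $\varepsilon$ in order two, and $m/\varepsilon+1/\varepsilon^2$ in higher orders. We also show that the minimum over the solution set is redundant for $k\ge3$. Only multiple shadow utilities can then make the limit non-normal.

Earlier work:

- Shapiro (91) obtained min-max limit laws for convex programs of fixed dimension with expectation constraints.
- Empirical approximations of second order constraints are analyzed in (Hu/Homem-de-Mello/Mehrotra 12, Liu-Xu 13). Bounds that cover the whole decision set pay a factor of at least $\sqrt m$, whatever the order. Work on higher orders, such as (Lakshmanan-Pichler-Kopa 25), concerns computation.
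- Guigues, Juditsky and Nemirovski (17) give nearly dimension-free bounds for optimal values when the decision set and the subgradients have a favorable geometry. Carmon, Livni and Yehudayoff (24) obtain the sample size $m/\varepsilon+1/\varepsilon^2$, up to logarithms, for the excess risk of empirical minimizers under Euclidean Lipschitz bounds. The geometric constants in such results can themselves be of order $\sqrt m$.
- Rates of order $m/n$ for curved losses are classical in learning theory (Lee-Bartlett-Williamson 98, Hazan-Agarwal-Kale 07). Here the loss is selected by an infinite-dimensional dual variable, which depends on the sample and need not be unique.

Contents:

1. The model, dual multipliers and curvature of utilities
2. Rates for empirical optimal values and the main approximation result
3. Limit theorems in growing dimension
4. Approximate solutions and lower bounds

## The model and its empirical approximation

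Let $k\ge2$ be an integer, $r=k-1$ and $\varphi_\eta(t)=[\eta-t]_+^r$. The $k$th order distribution function of $X$ is $F_X^{(k)}(\eta)=\mathbb E\varphi_\eta(X)/r!$. Requiring $G(x,\xi)$ to dominate a benchmark $Y$ on $I=[a,b]$ leads to

$$v=\min\{f(x):x\in D,\ H(x,\eta)\le0\ \ (\forall\eta\in I)\},\qquad H(x,\eta)=\mathbb E[\varphi_\eta(G(x,\xi))-\varphi_\eta(Y)].\tag{1}$$

For $0<\gamma\le1$, let $\mathcal M(k,m,\gamma)$ be the class of models with the following properties.

- $D\subset\mathbb R^m$ is nonempty, convex and compact, and $f:D\to[0,1]$ is convex and continuous.
- $G$ is concave and continuous in $x$ and measurable in $\xi$. The interval $I$ and the values of $G$ and $Y$ lie in $[0,1]$.
- *Uniform dominance:* some $x^\circ\in D$ satisfies $H(x^\circ,\eta)\le-\gamma$ for all $\eta\in I$.

Bounded data can be scaled to $[0,1]$ by a change of units. The joint law of $(\xi,Y)$ is arbitrary. The letters $c,C$ denote positive constants depending only on $k$ and $\gamma$.

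Let $(\xi_i,Y_i)$, $i\le n$, be independent copies of $(\xi,Y)$, and let $P_n$ denote the sample average. Replacing $\mathbb E$ by $P_n$ defines $H_n$ and the empirical optimal value $v_n$. We put $v_n=1$ if the empirical model is infeasible.

Let $\mathcal Z$ be the Hilbert space of absolutely continuous functions on $[0,1]$ with $z(0)=0$ and finite norm $\|z\|_{\mathcal Z}=\|z'\|_{L_2}$. We have $\|z\|_\infty\le\|z\|_{\mathcal Z}$, and closed balls of $\mathcal Z$ are compact in $C[0,1]$. The function $\eta\mapsto\varphi_\eta(G(x,\xi))-\varphi_\eta(Y)$ has norm at most $r$. Hence

$$\mathbb E\|H_n(x,\cdot)-H(x,\cdot)\|_{\mathcal Z}^2\le r^2/n\qquad(\forall x\in D).\tag{2}$$

We fix an arbitrary element $\bar x$ of the solution set $S$ and write
$$\Delta_n=H_n(\bar x,\cdot)-H(\bar x,\cdot).$$

## Dual multipliers and curvature of utilities

Put $K=2/\gamma$, and let $\mathcal K$ be the weakly compact set of nonnegative measures on $I$ of mass at most $K$. As in (Dentcheva-Ruszczyński 03), each $\mu\in\mathcal K$ defines a nondecreasing concave utility
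$$u_\mu(t)=-\int_I\varphi_\eta(t)\,\mu(d\eta)\in[-K,0].$$
With $\langle\mu,z\rangle=\int_I z\,d\mu$, the Lagrangian and the dual function are
$$L(x,\mu)=f(x)+\langle\mu,H(x,\cdot)\rangle=f(x)-\mathbb Eu_\mu(G(x,\xi))+\mathbb Eu_\mu(Y),\qquad d(\mu)=\min_{x\in D}L(x,\mu).$$
Their empirical versions are $L_n$ and $d_n$. The map $\mu\mapsto u_\mu\in C[0,1]$ is continuous, and therefore so are $d$ and $d_n$. Define
$$V(z)=\max_{\mu\in\mathcal K}\{d(\mu)+\langle\mu,z\rangle\}\quad(z\in C[0,1]),\qquad\tilde v_n=\max_{\mu\in\mathcal K}d_n(\mu).$$
The function $V$ is convex and Lipschitz with modulus $K$. The next statement is the usual exact penalty argument.

**Proposition 1:** If $\|z\|_\infty\le\gamma/2$, then $V(z)$ is the optimal value of (1) with $H+z$ in place of $H$. In particular, $V(0)=v$. Moreover,
$$v\le f(x)+\gamma^{-1}\max_{\eta\in I}[H(x,\eta)]_+\qquad(\forall x\in D),\tag{3}$$
and both $\mathbb P(v_n\ne\tilde v_n)$ and $\mathbb E|v_n-\tilde v_n|$ are at most $C/n$.

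**Proof:** Let $\tilde H$ be continuous, convex in $x$, and such that $\tilde H(x^\circ,\cdot)\le-\gamma'<0$ on $I$. Given $x$, put $\varepsilon=\max_I[\tilde H(x,\cdot)]_+$. The convex combination of $x$ and $x^\circ$ with weight $\varepsilon/(\varepsilon+\gamma')$ on $x^\circ$ is feasible for $\tilde H$ and costs at most $f(x)+\varepsilon/\gamma'$. This proves (3).

If $\gamma'\ge\gamma/2$, it also shows that the constrained optimal value equals
$$\min_{x\in D}\max_{\mu\in\mathcal K}\{f(x)+\langle\mu,\tilde H(x,\cdot)\rangle\}.$$
The minimax theorem allows us to interchange the two operations. Apply this to $H+z$, and to $H_n$ on the event $\|H_n(x^\circ,\cdot)-H(x^\circ,\cdot)\|_\infty\le\gamma/2$. By (2), that event fails with probability at most $C/n$. Finally, $v_n$ and $\tilde v_n$ always lie in $[0,1+K]$. ∎

Write $g(\mu)=v-d(\mu)\ge0$ and $\mathcal K^*=\{\mu\in\mathcal K:g(\mu)=0\}$. The functions $u_\mu$ with $\mu\in\mathcal K^*$ are the *shadow utilities*. The mass bound excludes no multiplier, since $d(\mu)\le1-\gamma\mu(I)$ for every $\mu\ge0$. Feasibility gives
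$$d(\mu)\le L(x,\mu)\le v\qquad(x\in S,\ \mu\in\mathcal K).\tag{4}$$

The following inequality separates order two from the higher orders. Its proof adapts the midpoint argument used for convex losses in (Bartlett-Jordan-McAuliffe 06).

**Proposition 2:** Let $k\ge3$, let $\mu\in\mathcal K$, and let $x_\mu$ minimize $L(\cdot,\mu)$. Then
$$\mathbb E\big[u_\mu(G(x,\xi))-u_\mu(G(x_\mu,\xi))\big]^2\le8K\,(L(x,\mu)-d(\mu))\qquad(\forall x\in D).$$
The same holds for $P_n$, $L_n$, $d_n$ and a minimizer of $L_n(\cdot,\mu)$.

**Proof:** Since $r\ge2$, the function $h=\sqrt{\varphi_\eta}$ is convex, with values in $[0,1]$. Hence
$$\varphi_\eta(s)+\varphi_\eta(t)-2\varphi_\eta\big(\tfrac{s+t}2\big)\ge\tfrac12(h(s)-h(t))^2\ge\tfrac18(\varphi_\eta(s)-\varphi_\eta(t))^2.$$
Integration and the Cauchy-Schwarz inequality give
$$(u_\mu(s)-u_\mu(t))^2\le8K\big[2u_\mu\big(\tfrac{s+t}2\big)-u_\mu(s)-u_\mu(t)\big].$$
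Take $s=G(x,\xi)$, $t=G(x_\mu,\xi)$ and $x'=(x+x_\mu)/2$. As $G$ is concave, $u_\mu$ is nondecreasing and $f$ is convex, the expectation of the bracket is at most
$$L(x,\mu)+L(x_\mu,\mu)-2L(x',\mu)\le L(x,\mu)-d(\mu).$$
The argument applies to every law of $(\xi,Y)$, including the empirical one. ∎

By (4), all solutions minimize $L(\cdot,\mu)$ when $\mu\in\mathcal K^*$. So for $k\ge3$, **any two solutions have almost surely the same shadow utility of their outcomes**, however large $S$ is.

## Rates for empirical optimal values

We need to control empirical minimization without covering $D$. The next lemma compares volumes instead. Shrinking the domain towards a minimizer is an idea of Blum and Kalai (99), and weighting by the true risk is related to the localized priors of Catoni (07).

**Lemma:** Let $\ell(x,\xi)$ be bounded, measurable in $\xi$, and convex and continuous in $x\in D$. Suppose that $R(x)=\mathbb E\ell(x,\xi)$ is nonnegative and vanishes at $x^*$. Suppose also that, for some $B>0$, $\varepsilon\ge0$ and all $x$,
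$$|\ell(x,\xi)-R(x)|\le B,\qquad\operatorname{Var}\ell(x,\xi)\le B(R(x)+\varepsilon).$$
Then $\varrho=-\min_{x\in D}P_n\ell(x,\cdot)$ satisfies
$$\mathbb E\varrho\le\frac{4Bm}n+\frac54\varepsilon,\qquad\mathbb P\Big(\varrho>\frac{4B(m+2t)}n+\frac54\varepsilon\Big)\le2e^{-t}\quad(t>0).$$

**Proof:** The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives
$$\mathbb E\exp\big(sn[P_n\ell(x,\cdot)-R(x)]\big)\le\exp\big(ns^2B(R(x)+\varepsilon)\big)\qquad(|s|\le1/B).\tag{5}$$
Put $\beta=n/(2B)$ and $\Gamma(x)=-\beta P_n\ell(x,\cdot)$. This function is concave and has maximum $\beta\varrho$. With integrals taken over $D$ against Lebesgue measure on its affine hull, let
$$Z(s)=\int e^{-s\beta R},\qquad A_1=\int e^{\Gamma},\qquad A_2=\int e^{-\Gamma/2-5\beta R/4}.$$
Inequality (5) with $s=-1/(2B)$ and $s=1/(4B)$ yields
$$\mathbb EA_1\le e^{\beta\varepsilon/2}Z(1/2),\qquad\mathbb EA_2\le e^{\beta\varepsilon/8}Z(5/8).$$

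We have three further inequalities:
$$A_1\ge2^{-m}e^{\beta\varrho/2}\int e^{\Gamma/2},\qquad Z(5/8)^2\le A_2\int e^{\Gamma/2},\qquad Z(5/8)\ge(4/5)^mZ(1/2).$$
For the first, restrict the integral to the copy of $D$ shrunk by the factor $1/2$ towards a maximizer of $\Gamma$, and use concavity. The second is Cauchy-Schwarz. For the third, shrink $D$ by the factor $4/5$ towards $x^*$ and use convexity of $R$. Together they give
$$e^{\beta\varrho/2}\le\Big(\frac52\Big)^m\frac{A_1}{Z(1/2)}\,\frac{A_2}{Z(5/8)}.$$
Since $\log(5/2)<1$, we obtain
$$\varrho\le\frac{4B}n\,(m+\log Q_1+\log Q_2)+\frac54\varepsilon$$
with positive random variables satisfying $\mathbb EQ_1\le1$ and $\mathbb EQ_2\le1$. The inequalities of Jensen and Markov finish the proof. ∎

For $\mu\in\mathcal K$ and a minimizer $x_\mu$ of $L(\cdot,\mu)$, we apply the lemma to
$$\ell_\mu(x,\xi)=f(x)-f(x_\mu)-u_\mu(G(x,\xi))+u_\mu(G(x_\mu,\xi)).$$
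Here $R_\mu(x)=L(x,\mu)-d(\mu)$ and $\varrho_\mu=L_n(x_\mu,\mu)-d_n(\mu)\ge0$. In every order, $|\ell_\mu-R_\mu|\le2K$ and $\operatorname{Var}\ell_\mu\le K^2$. For $k\ge3$, Proposition 2 permits the choice $B=8K$, $\varepsilon=0$.

**Theorem 1:** Let $1\le m\le n$. Every model in $\mathcal M(k,m,\gamma)$ satisfies
$$\mathbb E|v_n-v|\le\begin{cases}C\sqrt{m/n}&(k=2),\\ C\,(n^{-1/2}+m/n)&(k\ge3).\end{cases}$$

**Proof:** By (4), $d_n(\mu)\le L_n(\bar x,\mu)\le v+K\|\Delta_n\|_\infty$ for every $\mu\in\mathcal K$. For $\mu\in\mathcal K^*$ we may take $x_\mu=\bar x$, and then $d_n(\mu)=v+\langle\mu,\Delta_n\rangle-\varrho_\mu$. Hence
$$|\tilde v_n-v|\le K\|\Delta_n\|_\infty+\varrho_\mu.$$
If $k\ge3$, the lemma gives $\mathbb E\varrho_\mu\le32Km/n$. If $k=2$, take $B=2K\sqrt{n/m}$ and $\varepsilon=K^2/B$ to get $\mathbb E\varrho_\mu\le9K\sqrt{m/n}$. Now use (2) and Proposition 1. ∎

## Main approximation result

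Sampling perturbs the constraint differently at every decision. For $k\ge3$, it suffices to know the perturbation at one solution.

**Theorem 2:** Let $k\ge3$. For every model in $\mathcal M(k,m,\gamma)$ and every choice of $\bar x\in S$,
$$\mathbb E\,|v_n-V(\Delta_n)|\le C\Big(\frac mn+n^{-3/5}\Big).$$

**Proof:** Put $\delta=n^{-3/5}$, $\lambda=n^{-1/10}$, $B=8K$ and
$$T=\max_{\mu\in\mathcal K}\big[\,|d_n(\mu)-d(\mu)-\langle\mu,\Delta_n\rangle|-\lambda g(\mu)\big]_+.$$
We first show that
$$\mathbb ET\le C(m/n+n^{-3/5}).\tag{6}$$

For fixed $\mu$,
$$d_n(\mu)-d(\mu)-\langle\mu,\Delta_n\rangle=-\varrho_\mu-\big[P_n\ell_\mu(\bar x,\cdot)-R_\mu(\bar x)\big].$$
By (4), $R_\mu(\bar x)\le g(\mu)$. Thus (5) with $s=\pm\lambda/B$ shows that the last bracket exceeds $\lambda g(\mu)+Bt/(\lambda n)$ in absolute value with probability at most $2e^{-t}$. Combining this with the lemma, we have with probability at least $1-4e^{-t}$
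$$|d_n(\mu)-d(\mu)-\langle\mu,\Delta_n\rangle|-\lambda g(\mu)\le\frac{4Bm}n+\frac{9Bt}{\lambda n}.\tag{7}$$

The functions $u_\mu$, their derivatives and the Lipschitz moduli of their derivatives are bounded by $C$. Such a class has a $\delta$-net in $C[0,1]$ of cardinality $N$ with $\log N\le C\delta^{-1/2}$ (van der Vaart-Wellner 96, Theorem 2.7.1). We choose the net inside the class. Changing $u_\mu$ by at most $\delta$ changes $L$ and $L_n$ by at most $2\delta$, and hence the left side of (7) by at most $10\delta$. A union bound and integration in $t$ give
$$\mathbb ET\le10\delta+\frac{4Bm}n+\frac{9B(1+\log4N)}{\lambda n}.$$
This proves (6).

Now consider
$$\Phi(s)=\max_{\mu\in\mathcal K}\{\langle\mu,\Delta_n\rangle-s\,g(\mu)\}\qquad(s\ge0).$$
This function is convex and nonincreasing. Since $\min g=0$, it satisfies $|\Phi|\le K\|\Delta_n\|_\infty$. Moreover, $\Phi(1)=V(\Delta_n)-v$, and the definition of $T$ gives
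$$\Phi(1+\lambda)-T\le\tilde v_n-v\le\Phi(1-\lambda)+T.$$
By convexity,
$$\Phi(1)-\Phi(1+\lambda)\le\Phi(1-\lambda)-\Phi(1)\le\lambda(\Phi(0)-\Phi(1))\le2\lambda K\|\Delta_n\|_\infty.$$
Therefore $|\tilde v_n-V(\Delta_n)|\le T+2\lambda K\|\Delta_n\|_\infty$. The claim follows from (2), (6) and Proposition 1. ∎

## Limit theorems in growing dimension

Let $\mathbb G$ be the centered Gaussian element of $\mathcal Z$ with the covariance of $\eta\mapsto\varphi_\eta(G(\bar x,\xi))-\varphi_\eta(Y)$. Let $W_1$ denote the first order Wasserstein distance between laws.

**Theorem 3:** Let $k\ge3$.

(a) If $m_n=o(\sqrt n)$, then, uniformly over the models in $\mathcal M(k,m_n,\gamma)$ and their solutions $\bar x$,
$$W_1\Big(\sqrt n\,(v_n-v),\ \sqrt n\,\big(V(\mathbb G/\sqrt n)-v\big)\Big)\to0.$$

(b) For a fixed model in $\mathcal M(k,m,\gamma)$,
$$\sqrt n\,(v_n-v)\xrightarrow{d}\max_{\mu\in\mathcal K^*}\langle\mu,\mathbb G\rangle.$$
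The limit is centered normal, possibly degenerate, if $u(G(\bar x,\xi))-u(Y)$ is almost surely the same for all shadow utilities $u$. Otherwise it has positive mean.

**Proof:** (a) Consider any sequence of models and solutions. Every subsequence has a further subsequence along which the laws of $(G(\bar x,\xi),Y)$ on $[0,1]^2$ converge. Then the covariance functions converge too.

The second moments of $\sqrt n\Delta_n$ and $\mathbb G$ in $\mathcal Z$ are at most $r^2$, so both sequences are tight in $C[0,1]$. By the Lindeberg theorem they have the same Gaussian limit. The moment bound then shows that their $W_1$ distance in $C[0,1]$ tends to zero. The maps $z\mapsto\sqrt n(V(z/\sqrt n)-v)$ are all Lipschitz with modulus $K$, and Theorem 2 gives the assertion.

(b) By compactness of $\mathcal K$ and continuity of $g$,
$$\sqrt n\,(V(z/\sqrt n)-v)=\max_{\mu\in\mathcal K}\{\langle\mu,z\rangle-\sqrt n\,g(\mu)\}\ \downarrow\ \max_{\mu\in\mathcal K^*}\langle\mu,z\rangle.$$
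With (a), this proves the convergence. For $\mu\in\mathcal K^*$, the variables $u_\mu(G(\bar x,\xi))-u_\mu(Y)$ are centered by (4), and they have the same covariances as the $\langle\mu,\mathbb G\rangle$. If they all coincide, the maximum is a single Gaussian variable. If they differ for $\mu$ and $\mu'$, its mean is at least $\frac12\mathbb E|\langle\mu-\mu',\mathbb G\rangle|>0$. ∎

The limit formula in (Dentcheva-Römisch 13a) uses one shadow utility. The maximum in (b) cannot be omitted, even if $S$ is a singleton. To see this, let
$$D=[0,\tfrac12],\qquad f(x)=x,\qquad G(x,\xi)=x+\xi,\qquad I=[\tfrac12,\tfrac34],$$
with $\xi$ and $Y$ independent and uniform on $[0,\frac12]$ and $[\frac14,\frac34]$. Then $S=\{\frac14\}$. For every $\eta\in I$, the point mass at $\eta$ of size $1/\mathbb E\big[r[\eta-Y]_+^{r-1}\big]$ is a multiplier. The limit has positive mean.

When the shadow utility is well determined, confidence intervals need no resampling, whatever the solution set. Let $\hat x$ solve the empirical model, let $\hat\mu$ maximize $d_n$ on $\mathcal K$ (both chosen measurably), and put
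$$\hat\sigma^2=P_n\big[u_{\hat\mu}(G(\hat x,\xi))-u_{\hat\mu}(Y)\big]^2.$$

**Corollary:** Let $k\ge3$ and $m_n=o(\sqrt n)$. Consider models in $\mathcal M(k,m_n,\gamma)$ with multipliers $\bar\mu\in\mathcal K^*$, all depending on $n$. Assume that

(i) $\sigma^2=\mathbb E[u_{\bar\mu}(G(\bar x,\xi))-u_{\bar\mu}(Y)]^2$ is bounded away from zero;

(ii) $\sup\{\|u_\mu-u_{\bar\mu}\|_\infty:\mu\in\mathcal K,\ g(\mu)\le M/\sqrt n\}\to0$ for each $M>0$.

Then $\sqrt n(v_n-v)/\hat\sigma\xrightarrow{d}N(0,1)$. For a fixed model, (ii) holds if the shadow utility is unique.

**Proof:** Uniform dominance implies $I\subset[\gamma,1]$. On the compact set of nonnegative measures on $[\gamma,1]$ of mass at most $K$, the map $\mu\mapsto u_\mu$ is continuous. It is injective because $|u_\mu^{(r)}(t)|=r!\,\mu((t,1])$ almost everywhere. Hence $\|u_\mu-u_{\bar\mu}\|_\infty\to0$ implies $\langle\mu-\bar\mu,z\rangle\to0$, uniformly for $z$ in compact subsets of $C[0,1]$.

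A maximizer $\mu'$ in $V(\Delta_n)$ satisfies $g(\mu')\le2K\|\Delta_n\|_\infty$. By (ii) and tightness of $\sqrt n\Delta_n$,
$$0\le V(\Delta_n)-v-\langle\bar\mu,\Delta_n\rangle\le\langle\mu'-\bar\mu,\Delta_n\rangle=o_P(n^{-1/2}).$$
Theorem 2 and the Lindeberg theorem give $\sqrt n(v_n-v)/\sigma\xrightarrow{d}N(0,1)$.

To treat $\hat\sigma$, work on the event used in Proposition 1. There $d_n(\hat\mu)=v_n$, and $\hat x$ minimizes $L_n(\cdot,\hat\mu)$. Theorem 1 and (6) give
$$(1-\lambda)g(\hat\mu)\le v-v_n+K\|\Delta_n\|_\infty+T=O_P(n^{-1/2}).$$
Thus $\|u_{\hat\mu}-u_{\bar\mu}\|_\infty\to0$ in probability. The empirical form of Proposition 2 yields
$$P_n\big[u_{\hat\mu}(G(\bar x,\xi))-u_{\hat\mu}(G(\hat x,\xi))\big]^2\le8K\,(v+K\|\Delta_n\|_\infty-v_n)=o_P(1).$$
We may therefore replace $(\hat x,\hat\mu)$ by $(\bar x,\bar\mu)$ in $\hat\sigma$ with error $o_P(1)$. Chebyshev's inequality now gives $\hat\sigma-\sigma=o_P(1)$. The last assertion follows from compactness of $\mathcal K$. ∎

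## Approximate solutions

The improvement is also available for decisions. We measure the error of $x\in D$ by
$$\operatorname{err}(x)=\max\Big\{f(x)-v,\ \max_{\eta\in I}H(x,\eta)\Big\}\ge0.$$
The rule below differs from solving the empirical model. It combines exponential weights (Hazan-Agarwal-Kale 07) with online gradient ascent (Zinkevich 03).

**Theorem 4:** Let $k\ge3$ and $n\ge2$. There is a rule $\tilde x_n$, using only $k,\gamma,D,f,G,I$ and the sample, such that on $\mathcal M(k,m,\gamma)$
$$\mathbb E\operatorname{err}(\tilde x_n)\le C\Big(n^{-1/2}+\frac{m\log n}n\Big).$$

**Proof:** We choose $x_i$ and $\mu_i$ from the first $i-1$ observations, and then set
$$\ell_i(x)=f(x)-u_{\mu_i}(G(x,\xi_i))+u_{\mu_i}(Y_i),\qquad z_i(\eta)=\varphi_\eta(G(x_i,\xi_i))-\varphi_\eta(Y_i).$$

Regard $\mathcal K$ as a closed convex subset of the ball of radius $K$ in the Hilbert space $\mathcal Z^*$. Starting at $\mu_1=0$, take projected gradient steps of size $K/(r\sqrt n)$ in the directions $z_i$. Telescoping the squared distances to $\mu$ gives
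$$\sum_i\langle\mu-\mu_i,z_i\rangle\le Kr\sqrt n\qquad(\forall\mu\in\mathcal K).\tag{8}$$

Put $s=1/(2K)$. Let $x_i$ be the barycenter of the law $\pi_i$ on $D$ with density proportional to $\exp(-s(f+\sum_{j<i}\ell_j))$. Cauchy-Schwarz gives $(u_\mu')^2\le\frac r{r-1}K|u_\mu''|\le2K|u_\mu''|$ almost everywhere. So $e^{su_\mu}$ is nondecreasing and concave, and $e^{-s(\ell_i-f)}$ is concave on $D$.

For $Z_i=\int_D\exp(-s\sum_{j\le i}\ell_j)$, Jensen's inequality gives
$$\frac{Z_i}{Z_{i-1}}=\frac{\int e^{-s(\ell_i-f)}\,d\pi_i}{\int e^{sf}\,d\pi_i}\le e^{-s\ell_i(x_i)}.$$
On $(1-1/n)\bar x+D/n$ we have $\ell_i\le\ell_i(\bar x)+(1+K)/n$. Restricting $Z_n$ to this set yields
$$\sum_i\ell_i(x_i)\le\sum_i\ell_i(\bar x)+2Km\log n+1+K.\tag{9}$$

Let $\tilde x_n=n^{-1}\sum_ix_i$. By convexity and (8),
$$n\max_{\mu\in\mathcal K}L(\tilde x_n,\mu)\le\sum_i\ell_i(x_i)+Kr\sqrt n+K\Big\|\sum_i(H(x_i,\cdot)-z_i)\Big\|_{\mathcal Z}.$$
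The last sum consists of martingale differences, so its expected norm is at most $r\sqrt n$. Insert (9) and use $\mathbb E\ell_i(\bar x)=\mathbb EL(\bar x,\mu_i)\le v$. Finally, (3) implies $\operatorname{err}(x)\le\max_{\mathcal K}L(x,\cdot)-v$. ∎

## Lower bounds

One family of linear models serves for all orders. Put $\kappa=\min\{k-1,2\}$. Estimators and decision rules may know everything about the model except the law of $\xi$.

**Theorem 5:** Let $k\ge2$, $\gamma\le4^{1-k}$ and $2\le m\le n$. With suprema taken over $\mathcal M(k,m,\gamma)$, the following hold.

(a) $\sup\mathbb E|v_n-v|\ge c\,(n^{-1/2}+(m/n)^{\kappa/2})$.

(b) Every decision rule $\tilde x_n$ satisfies $\sup\mathbb E\operatorname{err}(\tilde x_n)\ge c\,(n^{-1/2}+(m/n)^{\kappa/2})$.

(c) If $m\log^3m\le n$, every estimator $\hat v$ satisfies
$$\sup\mathbb E|\hat v-v|\ge c\Big(n^{-1/2}+\Big(\frac m{n\log m}\Big)^{\kappa/2}\Big).$$

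Part (b) uses Assouad's method. Part (c) uses moment matching (Lepski-Nemirovski-Spokoiny 99, Cai-Low 11), and for $k=2$ it parallels the estimation of an $L_1$ distance (Jiao-Han-Weissman 18).

**Proof:** *The test models.* Let $1\le q\le m-1$ and $\xi=(J,\epsilon)$. Here $J$ is uniform on $\{1,\dots,q\}$, and $\epsilon=\pm1$ has conditional mean $\theta_j$ given $J=j$. Put
$$D=\{(x_0,\dots,x_q):0\le x_0\le\tfrac12,\ 0\le x_j\le x_0/2\},\qquad f(x)=1-2x_0,$$
$$G(x,\xi)=\tfrac34-x_0+x_J\epsilon,\qquad Y=\tfrac12,\qquad I=[\tfrac34,1].$$
One withdraws the amount $x_0$ and takes the risky position $x_j$ on seeing the signal $j$. The point $x^\circ=0$ has margin at least $4^{-r}$, so the model belongs to $\mathcal M(k,m,\gamma)$.

By Minkowski's inequality, the constraint at $\eta=3/4$ implies all the others, under any law of $\xi$. Write $x_j=w_jx_0$ with $0\le w_j\le1/2$, and define
$$\psi(w,\theta)=\tfrac{1+\theta}2(1-w)^r+\tfrac{1-\theta}2(1+w)^r,\qquad\omega(\theta)=\min_{0\le w\le1/2}\psi(w,\theta)\in[2^{-r},1].$$
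The constraint reads $x_0^r\,q^{-1}\sum_j\psi(w_j,\theta_j)\le4^{-r}$. Hence
$$\bar x_0=\tfrac14\Omega^{-1/r},\qquad v=1-\tfrac12\Omega^{-1/r},\qquad\Omega=\frac1q\sum_j\omega(\theta_j).$$
Since $dv/d\Omega\ge1/(2r)$, lower bounds for estimating $\Omega$ transfer to $v$.

The function $\omega$ is concave and nonincreasing, and equals $1$ on $[-1,0]$. For $r=1$ we have $1-\omega(\theta)=[\theta]_+/2$. For $r\ge2$, the minimizing $w$ is $O([\theta]_+)$, and the binomial expansion gives
$$1-\omega(\theta)=\frac r{2(r-1)}[\theta]_+^2+O(\theta^4).\tag{10}$$
In both cases, $c[\theta]_+^\kappa\le1-\omega(\theta)\le C[\theta]_+^\kappa$.

*The term $n^{-1/2}$.* Take $q=1$ and compare $\theta_1=1/2$ with $\theta_1=1/2+1/(4\sqrt n)$. By Pinsker's inequality, the sample laws have total variation distance at most $1/2$. By concavity of $\omega$, the values differ by at least $c/\sqrt n$. This gives the first term in (a) and (c). It also gives the first term in (b), since $|f(x)-v|\le\operatorname{err}(x)/\gamma$ by (3). From now on, $q=m-1$.

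*Part (a).* Let all $\theta_j=0$, so that $\Omega=1$. Let $N_j$ count the observations with signal $j$, and let $\Sigma_j$ be the sum of their signs. The empirical counterpart $\Omega_n$ of $\Omega$ satisfies
$$1-\Omega_n=\sum_{N_j>0}\frac{N_j}n\big(1-\omega(\Sigma_j/N_j)\big)\ge\frac cn\sum_{N_j>0}N_j\,[\Sigma_j/N_j]_+^\kappa.$$
For $\kappa=2$, each summand has expectation $\frac12\mathbb P(N_j>0)\ge\frac12(1-e^{-1})$. For $\kappa=1$, we have $\mathbb E\Sigma_j^2=n/q$ and $\mathbb E\Sigma_j^4\le4(n/q)^2$. Hölder's inequality and symmetry then give $\mathbb E[\Sigma_j]_+\ge\frac14\sqrt{n/q}$. Thus
$$\mathbb E(v-v_n)\ge c\,(q/n)^{\kappa/2}.\tag{11}$$

*Part (b).* For a decision $x$, put $\Omega(x)=q^{-1}\sum_j\psi(w_j,\theta_j)$. Then
$$\bar x_0^{\,r}(\Omega(x)-\Omega)=H(x,\tfrac34)+(\bar x_0^{\,r}-x_0^r)\,\Omega(x)\le C\operatorname{err}(x),$$
and $\bar x_0\ge1/4$.

Draw the $\theta_j$ independently and uniformly from $\{-\tau,\tau\}$, where $\tau=\frac14\sqrt{q/n}$. Changing one sign moves the sample law by at most $1/2$ in total variation, again by Pinsker's inequality. For every $w$,
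$$[\psi(w,\tau)-\omega(\tau)]+[\psi(w,-\tau)-\omega(-\tau)]=2\psi(w,0)-\omega(\tau)-1\ge c\tau^\kappa,$$
and both brackets are nonnegative. Therefore $\psi(w_j,\theta_j)-\omega(\theta_j)$ has expectation at least $c\tau^\kappa/4$ for every rule and every $j$. Averaging over $j$ proves (b).

*Part (c).* For bounded $q$ the term $n^{-1/2}$ suffices, so let $q$ be large. Put $p=\lceil\log4q\rceil$. We first construct probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $2p$ and
$$\Big|\int[t]_+^\kappa\,d(\nu_1-\nu_0)\Big|\ge cp^{-\kappa}.\tag{12}$$

Let $F_p(\phi)=\sum_{|j|<p}(1-|j|/p)e^{\mathrm ij\phi}\ge0$ be the Fejér kernel. Multiply $F_p(\phi)\,d\phi/2\pi$ by $\cos3p\phi$ if $\kappa=1$, and by $\sin3p\phi$ if $\kappa=2$. Let $\nu$ be the image of this signed measure under $t=\sin\phi$. Its total variation is at most $1$. It annihilates polynomials of degree at most $2p$, because all its frequencies lie strictly between $2p$ and $4p$.

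Now use $2[t]_+^\kappa=t^\kappa+t^{\kappa-1}|t|$ and the expansions
$$|\sin\phi|=\frac2\pi-\frac4\pi\sum_{j\ge2\text{ even}}\frac{\cos j\phi}{j^2-1},\qquad\sin\phi\,|\sin\phi|=-\frac8\pi\sum_{j\ge1\text{ odd}}\frac{\sin j\phi}{j(j^2-4)}.$$
All contributions to $\int[t]_+^\kappa d\nu$ have the same sign, and at least $p/3$ of them have size at least $cp^{-\kappa-1}$. Completing the positive and negative parts of $\nu$ to probability measures by equal masses at zero proves (12).

Let $\tau^2=c_0pq/n$ with $0<c_0\le1/4$. Under prior $i\in\{0,1\}$, draw the $\theta_j/\tau$ independently from $\nu_i$. Since $m\log^3m\le n$, a small constant $c_0$ makes $\tau p$ as small as we wish. In particular, the remainder $O(\tau^4)$ in (10) is small compared with $(\tau/p)^2$. The prior means $\Omega^{(0)},\Omega^{(1)}$ of $\Omega$ therefore differ by some $\Lambda\ge c(\tau/p)^\kappa$. The prior standard deviations are at most $C\tau^\kappa/\sqrt q$, which is at most $\Lambda/8$ for large $q$.

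Condition on the signals. Under each prior, the $q$ groups of signs are then independent. Relative to the uniform law, group $j$ has density $\int\prod_{l\le N_j}(1+\tau t\epsilon_l)\,\nu_i(dt)$. Products of signs are orthonormal, and the moments agree up to order $2p$. Hence the two mixture laws of the sample have total variation distance at most
$$q\Big(\sum_{l>2p}\mathbb E\binom{N_1}l\tau^{2l}\Big)^{1/2}\le q\Big(\sum_{l>2p}\frac{(p/4)^l}{l!}\Big)^{1/2}\le qe^{-p}\le\frac14.$$
Here we used $\mathbb E\binom{N_1}l\le(n/q)^l/l!$ and $l!\ge(l/e)^l$.

Every estimator $\hat\Omega$ thus satisfies
$$\mathbb E_0|\hat\Omega-\Omega^{(0)}|+\mathbb E_1|\hat\Omega-\Omega^{(1)}|\ge3\Lambda/4.$$
Under one of the priors, $\mathbb E|\hat\Omega-\Omega|\ge3\Lambda/8-\Lambda/8=\Lambda/4$. This proves (c). ∎

In the model with all $\theta_j=0$, the solution $\bar x=(\frac14,0,\dots,0)$ has $\Delta_n=0$ and $\mathbb G=0$. For $\gamma\le4^{1-k}$, inequality (11) therefore shows that the term $m/n$ in Theorem 2 is sharp for $2\le m\le n$. It shows that Theorem 3(a) fails unless $m_n=o(\sqrt n)$. It also shows that both statements fail in order two, already for $m=2$.

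## Conclusions

- For bounded models with a deterministic objective and a uniform dominance margin, passing from order two to order three replaces the worst-case error $\sqrt{m/n}$ by $n^{-1/2}+m/n$. Higher orders do not improve this rate further.
- From order three on, multiple solutions do not affect the limit law. Normal confidence intervals are valid for $m=o(\sqrt n)$ if the shadow utility is well determined and the variance does not degenerate.
- The exponent $3/5$ in Theorem 2 is not claimed to be optimal, and the logarithmic gaps in the table remain.
- Sampled objectives, unbounded outcomes and the out-of-sample feasibility of the empirical solutions themselves are not covered.
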